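# Switching Control Below $T^{2/3}$ Using Stationary Distributions as Features

Claude

*Autonomous unpublished manuscript*

**Abstract**

In online switching control, a learner runs an unknown system with $K$ candidate controllers, faces adversarial costs, and observes only the cost it pays. The known regret rate is $T^{2/3}$, which is usually regarded as unavoidable because every switch causes a transient. We show that process noise allows these transients to cancel, even when no model is available. For any bounded nonlinear dynamics with Gaussian noise and arbitrary bounded costs, an efficient algorithm has regret $\tilde{\mathcal O}(\sqrt{KT})$. We also determine what happens under rougher noise. In dimension $d$, with Lipschitz costs and overlapping $\beta$-Hölder stationary densities, $0\le\beta\le1$, the minimax regret is $T^{\max\{1/2,\ 2d/(3d+2+2\beta)\}}$ up to logarithmic factors. The algorithm maintains a mixture of the controllers' stationary distributions, and it switches to a controller when the state comes close to states that controller has visited before.

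## 1 Introduction

A common way to operate a system without a model is to keep several candidate controllers and choose among them online. The learner should do nearly as well as the best candidate would have done on its own trajectory. When costs vary adversarially and feedback is of bandit type, existing methods hold each controller for a long batch and have regret $\tilde{\mathcal O}(K^{1/3}T^{2/3})$ (Arora et al., 2012; Li et al., 2023). This matches the lower bound for bandits with switching costs (Dekel et al., 2014).

That lower bound applies when the state reveals which controller was used last, so that a cost function can charge for a switch. In a noisy system, different controllers visit the same regions and this record is blurred. For an unknown nonlinear system with continuous states, it was not known whether such overlap permits any rate better than $T^{2/3}$, or what the optimal rate is.

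We approach the question through an idea of Chen, Li and Wang (2018), developed for planning with a generative model. They write a stationary distribution as a mixture of features that are themselves probability distributions. They update the mixture weights by importance-weighted exponentiated gradient, using samples from the features, and recover a policy by conditioning the mixture on the state. We take the features to be the stationary distributions of the candidates. Conditioning on the state then gives a switching rule whose transients cancel. The main difficulty is that our features are unknown and can be sampled only by running the controllers.

**Contributions.** Let the costs be $\alpha$-Hölder and the stationary densities be $\beta$-Hölder, and put $s=\min\{(\alpha+\beta)/d,\ 1/2\}$.

- We give a model-free algorithm with regret $\tilde{\mathcal O}\big(K(T/K)^{2/(3+2s)}\big)$ whenever $\beta\le1$ or $\alpha+\beta\ge d/2$ (Theorem 1). In the second case this is the optimal rate $\sqrt{KT}$. That case includes every system with bounded measurable dynamics and nondegenerate Gaussian noise (Corollary 1).
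- We prove a lower bound with the same exponent of $T$ whenever $\beta\le\alpha$ (Theorem 2). For Lipschitz costs and densities, the minimax rate is therefore $\sqrt T$ if $d\le4$ and $T^{2d/(3d+4)}$ if $d>4$.

We do not determine the exact exponent in the range $\alpha<\beta<d/2-\alpha$.

**Notations.** We write $[n]=\{1,\dots,n\}$, $\mu(g)=\int g\,d\mu$, and $\mathrm{TV}$ for total variation distance. The letter $C$ denotes constants that depend only on the parameters $d,\alpha,\beta,\tau,B$ introduced below. They may change between lines and may be exponential in $d$. The notation $\tilde{\mathcal O}$ hides such constants and powers of $\log T$. Throughout, $2\le K\le T$.

## 2 Preliminaries

We describe the model and express the regret through value functions.

### 2.1 Switching Control with Bandit Feedback

The state space is $\mathcal X\subseteq\mathbb R^d$. Closing the loop with controller $i\in[K]$ gives an unknown Markov kernel $P_i$. Cost functions $c_t:\mathcal X\times[K]\to[0,1]$ are fixed in advance and hidden. The initial state has an arbitrary law.

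In round $t$ the learner sees $x_t$, chooses $i_t$, and observes the number $c_t(x_t,i_t)$. The next state is drawn from $P_{i_t}(x_t,\cdot)$. If $(x_t^i)$ is the trajectory obtained by always using controller $i$, the regret is

$$\mathrm{Reg}_T=\mathbf E\sum_{t=1}^Tc_t(x_t,i_t)-\min_{i\in[K]}\mathbf E\sum_{t=1}^Tc_t(x_t^i,i).$$

For $\alpha\in(0,1]$, let $\mathcal H^\alpha$ consist of the functions $g:\mathcal X\to[0,1]$ with $|g(x)-g(y)|\le\|x-y\|^\alpha$. Let $\mathcal H^0$ consist of all measurable $g:\mathcal X\to[0,1]$, and read $\|x-y\|^0$ as $1$.

**Assumption 1** (Stability). *Every $c_t(\cdot,i)$ belongs to $\mathcal H^\alpha$. Each $P_i$ has a stationary distribution $\nu_i$. There is $\tau\ge1$ such that, for all $k\ge0$, $x,y\in\mathcal X$ and $g\in\mathcal H^\alpha$,*

$$\mathrm{TV}\big(P_i^k(x,\cdot),\nu_i\big)\le\tau e^{-k/\tau},\qquad |P_i^kg(x)-P_i^kg(y)|\le\tau e^{-k/\tau}\|x-y\|^\alpha .$$

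### 2.2 Bellman Equation

Define the stationary cost and the relative value function of controller $i$ by

$$f_t(i)=\nu_i\big(c_t(\cdot,i)\big),\qquad V_t(x,i)=\sum_{r=t}^T\Big(\big[P_i^{r-t}c_r(\cdot,i)\big](x)-f_r(i)\Big),$$

with $V_{T+1}=0$. Summing the bounds in Assumption 1 gives

$$|V_t(x,i)|\le C,\qquad |V_t(x,i)-V_t(y,i)|\le C\|x-y\|^\alpha. \tag{1}$$

These functions satisfy the Bellman equation

$$c_t(x,i)=f_t(i)+V_t(x,i)-[P_iV_{t+1}(\cdot,i)](x).$$

Summing it along the trajectories of the learner and of the comparator shows that every learner satisfies

$$\mathrm{Reg}_T\le\max_{i}\mathbf E\sum_{t=1}^T\big(f_t(i_t)-f_t(i)\big)+\mathbf E\sum_{t=2}^T\big(V_t(x_t,i_t)-V_t(x_t,i_{t-1})\big)+C. \tag{2}$$

A switch from $i$ to $j$ at state $x$ thus has price $V_t(x,j)-V_t(x,i)$. Batching arguments bound this price by a constant. We use the fact that it is antisymmetric in $i$ and $j$.

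## 3 Model Reduction Using Stationary Distributions

This section derives an ideal switching rule and then a version that needs only samples.

### 3.1 Using Stationary Distributions As Bases

**Assumption 2** (Overlap and Smoothness). *There are a known cube, normalized to $Q=[0,1]^d\subseteq\mathcal X$, and numbers $B\ge2$, $\beta\ge0$ with the following properties. On $Q$, each $\nu_i$ has a density satisfying $1/B\le\nu_i(x)\le B$. With $D=\max\{\lceil\beta\rceil-1,0\}$, its derivatives of order at most $D$ are bounded by $B$, and those of order $D$ are $(\beta-D)$-Hölder with constant $B$.*

For $\beta=0$, only the bounds on the density are required. The learner knows $\alpha,\beta,\tau,B$, but not the kernels or the densities.

Consider the mixture $\sum_jp(j)\nu_j$. Given the state $x$, component $j$ has conditional probability proportional to $p(j)\nu_j(x)$. Suppose that the current controller has law $p$, and that at a state $x\in Q$ we move to controller $j$ at a rate proportional to $p(j)\nu_j(x)$. The flow from $i$ to $j$ through $x$ is then proportional to

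$$p(i)\,p(j)\,\nu_i(x)\,\nu_j(x).$$

This is symmetric in $i$ and $j$, so the prices in (2) cancel for every value function.

### 3.2 Features Known Through Samples

Estimating $\nu_j$ in total variation would be too slow. However, the flows need to balance only against the $KT$ fixed functions $V_t(\cdot,i)$. A very noisy estimate is enough for this, provided that its bias is small.

Divide $Q$ into cubic cells of side $h$. Let $\Pi_h$ be the orthogonal projection in $L^2(Q)$ onto functions that are polynomials of degree at most $D$ on each cell. If $(\phi_u)$ is an orthonormal basis of such polynomials on the unit cube, the kernel of $\Pi_h$ is

$$\Gamma_h(x,y)=h^{-d}\sum_u\phi_u\Big(\frac{x-z}h\Big)\phi_u\Big(\frac{y-z}h\Big)$$

when $x$ and $y$ lie in the same cell, with lowest corner $z$. It is zero otherwise, and in particular when either point is outside $Q$.

The algorithm stores states $y^j_1,y^j_2,\dots$ visited by controller $j$, which we call its *records*. Given a rate $q$ and a side length $h=h(N)$, define

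$$\hat\nu_{j,N}(x)=\frac1N\sum_{l=1}^N\Gamma_h(x,y^j_l),\qquad a_{j,N}(x)=\min\big\{1,\max\{0,\ q\,\hat\nu_{j,N}(x)\}\big\}, \tag{3}$$

and set $a_{j,0}=0$. When $\beta\le1$, the estimate is a histogram, possibly with far more cells than records. In that case $a_{j,N}(x)$ is positive only if $x$ shares a cell with a record of $j$.

## 4 Balanced Switching

We now combine rule (3) with exponentiated gradient on the mixture weights.

### 4.1 The Algorithm

Split the horizon into $\lfloor T/L\rfloor$ blocks of length $L=(\ell+1)m$. A block that starts at time $t_0$ has *checkpoints* $t_k=t_0+km$ for $k\in[\ell]$.

Toss a fair coin $\xi_b$ for each block in advance. Block $b\ge2$ is a *probe block* if $(\xi_{b-1},\xi_b)=(0,1)$, and block $b-1$ is then its *handover block*. These pairs of blocks are disjoint. At all other times the learner keeps its current controller.

---

**Algorithm 1** Balanced Switching

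1. **Input:** integers $m,\ell$, rate $q$, step size $\eta$, side lengths $h(\cdot)$.
2. Let $p_1$ be uniform on $[K]$. Start with controller $j_0=1$.
3. **for** the $e$-th pair of handover and probe blocks, $e=1,2,\dots$ **do**
4. &emsp;At the start of the handover block, draw $j_e\sim p_e$. Write $(i,j)=(j_{e-1},j_e)$.
5. &emsp;Let $N$ be the smaller of the numbers of records of $i$ and $j$ from probes $1,\dots,e-2$.
6. &emsp;Continue with $i$. At each checkpoint $t_k$, switch to $j$ with probability $a_{j,N}(x_{t_k})$, and keep $j$ afterwards. If all attempts fail, switch at $t_\ell$.
7. &emsp;Run $j$ during the probe block. Append the states at its $\ell$ checkpoints to the records of $j$. Let $z_e$ be the average cost in this block.
8. &emsp;Set $p_{e+1}(u)\propto p_e(u)\exp\big(-\eta z_e\mathbf 1\{u=j_e\}/p_e(u)\big)$.
9. **end for**

---

Two details matter for the analysis.

- The random schedule lets the probe blocks represent the whole cost sequence, including the rounds spent on handovers.
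- Line 5 uses only records collected before either $i$ or $j$ was drawn. Given those records, the pair $(i,j)$ is nearly exchangeable.

### 4.2 Computational Efficiency

The algorithm stores $K$ weights and at most $T$ states. Evaluating (3) directly takes at most $CT$ arithmetic operations, so the total running time is at most $CT^2$. It needs no simulator and never estimates a transition kernel or a value function.

## 5 Regret

We first prove the upper bound, then apply it to Gaussian noise, and finally give the lower bound.

### 5.1 Parameters

Recall that $s=\min\{(\alpha+\beta)/d,1/2\}$. Choose

$$m=\lceil C_0\log T\rceil,\qquad \ell=m^2\Big\lceil (T/K)^{\frac{1-2s}{3+2s}}\Big\rceil,\qquad q=\frac m\ell,$$

$$\eta=\sqrt{\frac L{KT}},\qquad h(N)=\Big\lfloor (N\ell/m^3)^{1/d}\Big\rfloor^{-1}. \tag{4}$$

Here $C_0$ is sufficiently large in terms of $d,\alpha,\beta,\tau,B$. The constants written $C$ do not depend on $C_0$. In particular, $\tau e^{-m/\tau}\le T^{-4}$. For $N\ge\ell$ we have

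$$\frac{m^3}{N\ell}\le h(N)^d\le\frac{2^dm^3}{N\ell}\le\frac{2^d}m. \tag{5}$$

### 5.2 Upper Bound

**Theorem 1 (Regret of Balanced Switching).** *Let Assumptions 1 and 2 hold, with $\beta\le1$ or $\alpha+\beta\ge d/2$. Algorithm 1 with parameters (4) satisfies*

$$\mathrm{Reg}_T=\tilde{\mathcal O}\Big(K\,(T/K)^{\frac2{3+2s}}\Big).$$

For the remaining values of $\beta$, the theorem can be applied with $\beta=1$. Thus the exponent is below $2/3$ whenever $\alpha+\beta>0$.

We may assume $L\le T$, since otherwise the bound follows from $\mathrm{Reg}_T\le T<L$. Let $J_t$ be the controller most recently drawn by time $t$, with $J_t=j_0$ before the first draw. It differs from $i_t$ only while a handover is pending. If handover $e$ starts at time $t_0$ and moves from $i$ to $j$ at time $\sigma$, define its total price

$$W_e=\sum_{t=t_0}^{\sigma-1}\big(f_t(i)-f_t(j)\big)+V_\sigma(x_\sigma,j)-V_\sigma(x_\sigma,i).$$

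By (1), $|W_e|\le CL$. For a given $N$, define the flow from $i$ to $j$ and its mass by

$$\mu_{ij}(g)=\nu_i(g\,a_{j,N}),\qquad r_{ij}=\mu_{ij}(1).$$

The proof rests on three lemmas.

**Lemma 1.** *For every $i\in[K]$, $\ \mathbf E\sum_{t}\big(f_t(J_t)-f_t(i)\big)\le C\sqrt{KTL}\,\log K$.*

**Lemma 2.** *With probability at least $1-2T^{-2}$, the following holds for all $i,j$ and all $N\ge\ell$ such that both controllers obtain at least $N$ records. We have*

$$r_{ij}\ge q/C,\qquad |r_{ij}-r_{ji}|\le Cq\sqrt{\frac{\log T}N},$$

*and, for every $V=V_t(\cdot,u)$ with $t\in[T]$ and $u\in[K]$,*

$$|\mu_{ij}(V)-\mu_{ji}(V)|\le Cq\Big(\sqrt{\frac{\log T}N}+h(N)^{\alpha+\beta}\Big).$$

**Lemma 3.** $\ \mathbf E\sum_eW_e\le\tilde{\mathcal O}\big(KL+\sqrt{KTL}+K^sT^{1-s}L^{-1-s}\big)$.

These are proved in Appendices A–C.

*Proof of Theorem 1.* By the definition of $W_e$, inequality (2) becomes

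$$\mathrm{Reg}_T\le\max_i\mathbf E\sum_t\big(f_t(J_t)-f_t(i)\big)+\mathbf E\sum_eW_e+C.$$

Lemmas 1 and 3 bound this by $\tilde{\mathcal O}(KL+\sqrt{KTL}+K^sT^{1-s}L^{-1-s})$. Up to constants and logarithms, $L=(T/K)^{(1-2s)/(3+2s)}$. The last two terms are then both of order $K(T/K)^{2/(3+2s)}$, and the first is no larger. □

### 5.3 Square-Root Regret: The Gaussian Case

**Corollary 1.** *Consider the system*

$$x_{t+1}=F\big(x_t,\pi_{i_t}(x_t)\big)+w_t,$$

*where the $w_t$ are independent $\mathcal N(0,\Sigma)$ vectors. Suppose that $F$ and the controllers $\pi_i$ are measurable, $\|F\|\le R$, and $R^{-1}I\preceq\Sigma\preceq RI$. Both $F$ and $\Sigma$ may be unknown. For arbitrary measurable costs in $[0,1]$, Algorithm 1 has regret $\tilde{\mathcal O}(\sqrt{KT})$, with constants depending only on $d$ and $R$.*

*Proof.* Take $\alpha=0$ and $\beta=d/2$. Every transition density is at least some $\gamma=\gamma(d,R)>0$ on $Q$. Doeblin's coupling gives a stationary distribution and the bound $\mathrm{TV}(P_i^k(x,\cdot),P_i^k(y,\cdot))\le(1-\gamma)^k$. This implies both parts of Assumption 1.

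Since $\nu_i=\nu_iP_i$, it is a mixture of densities $\mathcal N(z,\Sigma)$ with $\|z\|\le R$. It is therefore at least $\gamma$ on $Q$, and its derivatives of any fixed order are bounded in terms of $d$ and $R$. Assumption 2 holds, and Theorem 1 applies with $s=1/2$. □

This rate is optimal up to logarithms. Costs that ignore the state give an ordinary adversarial bandit, whose minimax regret is $\Omega(\sqrt{KT})$ for $2\le K\le T$ (Auer et al., 2002). The same argument shows that Theorem 1 is tight whenever $\alpha+\beta\ge d/2$.

### 5.4 Lower Bound: The Rough Case

**Theorem 2 (Optimality).** *Let $0\le\beta\le\alpha\le1$ and $\alpha+\beta<d/2$. For all sufficiently large $T$ and every learner, there is an instance with $K=2$, satisfying Assumptions 1 and 2 with $\tau=1$ and $B=2$, on which*

$$\mathrm{Reg}_T\ge\frac{T^{2/(3+2s)}}{C\log^2T}.$$

The proof is in Appendix D. It hides the same fine-scale random pattern in the density of one controller and in the cost of the other. A switch in a cell that has not been visited before then has a positive expected price. The learner can avoid this price only by returning to a cell, which is the event that Algorithm 1 waits for.

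At $\alpha=\beta=0$ the bound is $T^{2/3}$. Thus overlap and fast mixing alone do not improve on batching when the system is unknown.

## 6 Related Literature

Arora et al. (2012) obtained $T^{2/3}$ policy regret by batching. Dekel et al. (2014) proved a matching lower bound for bandits with switching costs, and Gan (2026) determined the logarithmic factors. The closest work to ours is that of Li et al. (2023), who obtain $\tilde{\mathcal O}(K^{1/3}T^{2/3})$ regret, plus a term for removing unstable candidates, for unknown nonlinear systems. Kim and Lavaei (2024) continue this line with varying batch lengths. These control results allow unstable candidates and do not require stochastic noise, so our theorems do not subsume them. Nakamura et al. (2026) obtain $\sqrt{T\log K}$ regret when counterfactual costs are available. Xu (2026) shows that, under additional conditions, control of a known linear system with bounded disturbances is equivalent to learning with switching costs.

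Square-root regret with bandit feedback was known under other kinds of structure. Neu et al. (2014) treat known finite MDPs that mix uniformly and have stationary probabilities bounded away from zero. Azar et al. (2013) compete with a finite set of policies when rewards do not change over time. Cassel and Koren (2020) and Sun and Lu (2024) treat linear systems with strongly convex, smooth costs. Corollary 1 allows unknown nonlinear dynamics, continuous states and arbitrary time-varying bounded costs together.

The mixture representation, and the recovery of a policy from it by conditioning, come from Chen et al. (2018). Bas-Serrano and Neu (2020) observe that a mixture of general features can violate the stationarity constraints and yield a poor policy. Here each feature is stationary under its own controller, and we use no theorem from either paper.

Several other ingredients are borrowed. Changing a mixture component according to the current state is the mechanism of simulated tempering (Marinari and Parisi, 1992). The weight update is Exp3 (Auer et al., 2002). The random schedule follows Dekel, Hazan and Koren (2014) and Cassel and Koren (2020). Undersmoothed projection kernels and random-sign perturbations are standard in the estimation of integral functionals, where the threshold $\alpha+\beta=d/2$ also appears (Bickel and Ritov, 1988; Robins et al., 2008). The multiscale random walk in Appendix D, and its analysis in Step 2 there, are due to Dekel et al. (2014).

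## 7 Summary

Switching transients can be made to cancel in an unknown noisy system, using only states observed along the learner's own trajectory. This gives the optimal regret $\sqrt{KT}$, up to logarithms, when the costs and stationary densities have total smoothness at least $d/2$. Below that threshold we obtain the exact exponent $2d/(3d+2\alpha+2\beta)$ whenever the costs are at least as smooth as the densities.

Three questions remain: the exponent for $\alpha<\beta<d/2-\alpha$, the optimal dependence on $K$ below the threshold, and the extension to candidates that may destabilize the system.

## A Proof of Lemma 1

*Proof.* Before normalization, the update removes a mass $\omega\le\min\{\eta,p_e(j_e)\}$ from coordinate $j_e$. After normalization, that coordinate has decreased by $\omega(1-p_e(j_e))/(1-\omega)\le\eta$, and no other coordinate has decreased. Hence

$$\|p_{e+1}-p_e\|_1\le2\eta. \tag{6}$$

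The exponential weights inequality for nonnegative losses gives

$$\sum_ez_e-\sum_e\frac{z_e\mathbf 1\{j_e=i\}}{p_e(i)}\le\frac{\log K}\eta+\frac\eta2\sum_e\frac1{p_e(j_e)}.$$

Let $\bar f_b$ be the average of $f_t$ over block $b$, and let $b_e$ be the $e$-th probe block. Controller $j_e$ runs for at least $m$ steps before that block begins. Given the coins and the history up to and including the draw of $j_e$, the mean of $z_e$ is therefore within $T^{-4}$ of $\bar f_{b_e}(j_e)$. There are at most $T/L$ probes, so

$$\mathbf E\sum_e\big(\bar f_{b_e}(j_e)-\bar f_{b_e}(i)\big)\le\frac{\log K}\eta+\frac{\eta KT}{2L}+2T^{-3}. \tag{7}$$

Let $p^{(b)}$ be the weights at the start of block $b$. The vector $p^{(b-1)}$ depends only on the run up to the end of the last probe among blocks $1,\dots,b-2$. It is thus independent of $(\xi_{b-1},\xi_b)$. If $b$ is a probe block, its controller is drawn from $p^{(b-1)}$. The left side of (7) consequently equals

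$$\frac14\sum_{b\ge2}\mathbf E\big[\langle p^{(b-1)},\bar f_b\rangle-\bar f_b(i)\big].$$

From the first handover block onward, $J_t$ is constant on each block $b$ and equals some $j_e$, where $e$ is determined by the coins. For $b\ge2$, the vectors $p_e$ and $p^{(b-1)}$ differ by at most one update. By (6), replacing one by the other changes the expected stationary cost by at most $2\eta$ per round.

The first block, the blocks before the first handover, and the leftover rounds at the end contain at most $CL$ rounds in expectation. Altogether,

$$\mathbf E\sum_t\big(f_t(J_t)-f_t(i)\big)\le\frac{4L\log K}\eta+2\eta KT+2\eta T+CL.$$

Substituting $\eta$ and using $L\le T$ proves the lemma. □

## B Proof of Lemma 2

*Proof.* Each record of $j$ is scheduled at least $m$ rounds in advance, and $j$ runs throughout those rounds. Pad the list of records with independent draws from $\nu_j$ until it has length $T$. Given the earlier entries, each entry has a law within $T^{-4}$ of $\nu_j$. The padded list is therefore within $T^{-3}$ of an i.i.d. list in total variation.

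Each concentration event below involves just one list. At a total cost of $KT^{-3}\le T^{-2}$ in probability, we may treat each list as i.i.d. The union bounds range over polynomially many events in $T$, and we choose the constants so that their total failure probability is at most $T^{-2}$.

Fix $N\in[\ell,T]$ and write $h=h(N)$. There are at most $T^2$ cells. Since $|\Gamma_h|\le Ch^{-d}$, we have $\|\Pi_hg\|_\infty\le C\|g\|_\infty$, with norms taken on $Q$. As $\Pi_h$ preserves piecewise polynomials, Taylor's theorem gives

$$\|\Pi_h\nu_j-\nu_j\|_\infty\le Ch^\beta. \tag{8}$$

Moreover, $\Pi_h\nu_j\ge1/(2B)$ on $Q$. If $\beta\le1$, this holds because $\Pi_h$ averages over cells. If $\beta>1$, it follows from (5) and (8) for large $C_0$.

**The clipping in (3) is inactive.** On a given cell, each polynomial coefficient of $\hat\nu_{j,N}$ is an average of $N$ terms whose magnitude and variance are at most $Ch^{-d}$. Bernstein's inequality gives

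$$\|\hat\nu_{j,N}-\Pi_h\nu_j\|_\infty\le C(\sqrt v+v),\qquad v=\frac{\log T}{Nh^d}\le\frac{\ell\log T}{m^3}.$$

It follows that

$$q\hat\nu_{j,N}\le Cq(1+v)\le C\Big(\frac1m+\frac{\log T}{m^2}\Big)\le1.$$

If $\beta\le1$, the estimate is a histogram and is nonnegative. If $\beta>1$, the hypothesis of Theorem 1 gives $s=1/2$. Then $\ell=m^2$ and $v\le1/C_0$, so $\hat\nu_{j,N}\ge1/(2B)-C(\sqrt v+v)\ge0$ on $Q$. In both cases $a_{j,N}=q\hat\nu_{j,N}$.

**The flows concentrate.** By the symmetry of $\Gamma_h$,

$$\mu_{ij}(g)=\frac qN\sum_{l=1}^N\big[\Pi_h(g\nu_i)\big](y_l^j),$$

where the projection is extended by zero outside $Q$. Each summand is bounded by $C\|g\|_\infty$, however small $h$ is. The functions $g=1$ and $g=V_t(\cdot,u)$ are fixed before the run. Hoeffding's inequality thus gives, for all of them,

$$\Big|\mu_{ij}(g)-q\int_Qg\,\nu_i\,\Pi_h\nu_j\Big|\le Cq\sqrt{\frac{\log T}N}. \tag{9}$$

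For $g=1$ the integral is at least $1/(2B^2)$. Since $N\ge m^2$, we obtain $r_{ij}\ge q/(4B^2)$.

**The mean flows nearly agree.** Put $E=\nu_i\Pi_h\nu_j-\nu_j\Pi_h\nu_i$. By (8), $\|E\|_\infty\le Ch^\beta$. The projection is self-adjoint on each cell, so $E$ integrates to zero on each cell. In particular $\int_QE=0$.

For $V=V_t(\cdot,u)$, we may subtract on each cell the value of $V$ at its center. Then (1) gives $|\int_QVE|\le Ch^{\alpha+\beta}$. Combining these two facts with (9) proves the remaining claims. □

## C Proof of Lemma 3

*Proof.* Condition on the coins. The first handover contributes at most $CL$.

Fix $e\ge2$, and let $\mathcal F$ be the history just before $j_{e-1}$ is drawn. It determines $p=p_{e-1}$, the numbers $N_i$ of records from probes $1,\dots,e-2$, and those records themselves. Suppose that these records satisfy the conclusions of Lemma 2. This is an $\mathcal F$-measurable event. After averaging over the coins, its failures contribute at most $CL\cdot(T/L)\cdot2T^{-2}$ to the whole expectation.

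**The price for a fixed pair.** Fix $i,j$ with $N=\min\{N_i,N_j\}>0$. For the checkpoints of handover $e$, define

$$g_k^{ij}(x)=\sum_{t=t_0}^{t_k-1}\big(f_t(i)-f_t(j)\big)+V_{t_k}(x,j)-V_{t_k}(x,i).$$

Then $g_k^{ij}=-g_k^{ji}$ and $|g_k^{ij}|\le CL$. With $\bar\mu_{ij}=\mu_{ij}/r_{ij}$, set

$$G(i,j)=\sum_{k=1}^\ell r_{ij}(1-r_{ij})^{k-1}\,\bar\mu_{ij}(g_k^{ij}).$$

This quantity is $\mathcal F$-measurable.

While the handover is pending, the state at each checkpoint has a law within $T^{-4}$ of $\nu_i$, given the history $m$ rounds earlier. If these laws were exactly $\nu_i$, the first successful attempt would be geometric with parameter $r_{ij}$, and its state would have law $\bar\mu_{ij}$. All attempts would fail with probability $(1-r_{ij})^\ell\le e^{-m/C}\le T^{-2}$.

Hence, given the history at the start of the handover and $(j_{e-1},j_e)=(i,j)$, the mean of $W_e$ is at most

$$G(i,j)+CL(\ell T^{-4}+T^{-2})\le G(i,j)+C/T.$$

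If $N=0$, the same bound holds on setting $G(i,j)=CL$.

**Opposite handovers cancel.** Let $N>0$. Geometric laws with parameters $r\ge r'$ are within $(r-r')/r$ in total variation, as one sees by generating both from the same uniform variables. By Lemma 2, the laws with parameters $r_{ij}$ and $r_{ji}$ are within $C\sqrt{\log T/N}$.

Both $\bar\mu_{ij}$ and $\bar\mu_{ji}$ are probability measures, so they agree on the constant part of $g_k^{ij}$. For each of its two value functions $V$,

$$|\bar\mu_{ij}(V)-\bar\mu_{ji}(V)|\le\frac{|\mu_{ij}(V)-\mu_{ji}(V)|+C|r_{ij}-r_{ji}|}{r_{ij}}\le C\Big(\sqrt{\frac{\log T}N}+h(N)^{\alpha+\beta}\Big).$$

Using $h^{\alpha+\beta}\le h^{ds}$ and (5), we conclude that $G(i,j)+G(j,i)\le\Delta(N)$, where

$$\Delta(N)=CL\sqrt{\frac{\log T}N}+C\Big(\frac{m^3}{N\ell}\Big)^s\quad(N>0),\qquad\Delta(0)=CL.$$

**Averaging over the pair.** Given $\mathcal F$, the controller $j_{e-1}$ has law $p$. By (6), $j_e$ is subsequently drawn from a law within $2\eta$ of $p$ in $\ell_1$. Therefore

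$$\begin{aligned}\mathbf E[W_e\mid\mathcal F]&\le\frac12\sum_{i,j}p(i)p(j)\big(G(i,j)+G(j,i)\big)+CL\eta+\frac CT\\&\le\sum_ip(i)\Delta(N_i)+CL\eta+\frac CT,\end{aligned}$$

where we used $\Delta(\min\{N_i,N_j\})\le\Delta(N_i)+\Delta(N_j)$. The last sum equals $\mathbf E[\Delta(N_{j_{e-1}})\mid\mathcal F]$.

Each draw of a controller adds $\ell$ records to its list. If controller $i$ is drawn $n_i$ times in total, then $\sum_in_i\le T/L$. On every run, the terms $\Delta(N_{j_{e-1}})$ therefore sum to at most

$$\sum_i\sum_{k=0}^{n_i}\Delta(k\ell)\le CKL+CL\sqrt{\frac{KT\log T}{L\ell}}+C\Big(\frac{m^3}{\ell^2}\Big)^sK^s\Big(\frac TL\Big)^{1-s}.$$

Here we used $\sum_{k=1}^nk^{-a}\le2n^{1-a}$ for $0\le a\le1/2$, followed by Jensen's inequality. Since $L/\ell\le2m$, the right side is $\tilde{\mathcal O}(KL+\sqrt{KT}+K^sT^{1-s}L^{-1-s})$. The terms $CL\eta$ sum to at most $C\eta T\le C\sqrt{KTL}$, which completes the proof. □

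## D Proof of Theorem 2

*Proof.* We construct a random instance and show that the average regret is large. In bounding this average, we may fix the learner's internal randomness. Put

$$\lambda=\log T,\qquad h=\Big\lceil T^{\frac4{d(3+2s)}}\Big\rceil^{-1},\qquad n_0=2^{2d+4}T^2h^d,$$

$$\delta=c_0h^\beta,\qquad\kappa=\frac{c_0h^\alpha}{\lambda^2},\qquad\varepsilon=\frac1{30\lambda^{3/2}\sqrt{n_0}},$$

where $c_0>0$ is small in terms of $d$. For large $T$ we have $n_0\ge1$. Since $\beta\le\alpha$, we also have $\lambda\kappa\le\delta$.

**The system.** On the circle $\mathbb R/\mathbb Z$, take for each $a\in\{0,\dots,1/h-1\}$ the two functions

$$\sin(2\pi x/h)\,\mathbf 1\{x\in[ah,(a+1)h)\},\qquad\cos(2\pi x/h)\,\mathbf 1\{x\in[(a+\tfrac14)h,(a+\tfrac54)h)\}.$$

Each has mean zero and is $(2\pi/h)$-Lipschitz. Their squares sum to one at every point.

Let $(\psi_u)$ be all $d$-fold tensor products of these functions, viewed on $Q$. They have mean zero and satisfy $\sum_u\psi_u^2=1$. At most $2^d$ are nonzero at any point, and each is supported on a cube of side $h$ in the torus.

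With independent uniform signs $\theta_u$, let $S=\sum_u\theta_u\psi_u$. Then

$$|S|\le2^d,\qquad|S(x)-S(y)|\le C\min\{1,\|x-y\|/h\}. \tag{10}$$

Take $\mathcal X=Q$ and label the controllers $0$ and $1$. From every state, controller $0$ draws the next state from the density $1+\delta S$, and controller $1$ draws it uniformly. Let $x_1$ be uniform and put $i_0=1$. For small $c_0$ we have $2^d\delta\le1/2$, and (10) gives Assumption 2 with $B=2$. The kernel conditions in Assumption 1 hold with $\tau=1$.

**The costs.** Let $\rho(t)$ be $t$ with its lowest nonzero binary digit set to zero. Let $w=\lfloor\log_2T\rfloor+1\le3\lambda$. Set $Z_0=0$, and obtain $Z_t$ from $Z_{\rho(t)}$ by adding an independent centered Gaussian of variance $v=1/(4w\lambda)$. Each $Z_t$ is a sum of at most $w$ such increments.

Let the variables $\zeta_t$ be independent with density $\lambda e^{-2\lambda|\zeta|}$, and let $\chi$ be uniform on $\{0,1\}$. The objects $\theta,Z,\zeta,\chi$ are independent. Define

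$$\tilde c_t(x,i)=Z_t+\zeta_t+\varepsilon\mathbf 1\{i\ne\chi\}+\kappa\,i\,S(x),\qquad c_t=(\tilde c_t+3)/7.$$

With probability at least $1-3/T$, all $|Z_t|$ and $|\zeta_t|$ are at most one. On that event, (10) shows that every $c_t(\cdot,i)$ belongs to $\mathcal H^\alpha$. Extend the learner arbitrarily to feedback outside $[0,1]$.

For either fixed controller and every $\theta$, the term $\kappa iS(x)$ has mean zero along its trajectory. The average regret against $\chi$, measured with $\tilde c$, is thus

$$\bar R=\varepsilon\,\mathbf E\sum_t\mathbf 1\{i_t\ne\chi\}+\kappa\,\mathbf E\sum_ti_tS(x_t).$$

Let $U=\sum_ti_t(1-i_{t-1})$ count the switches from $0$ to $1$.

**Step 1: switches beyond $n_0$ are costly.** We show that

$$\mathbf E\sum_ti_tS(x_t)\ge\frac\delta2(\mathbf EU-n_0). \tag{11}$$

Condition on $\chi$, $Z$, and everything the learner has seen when it chooses $i_t$. This determines $Y_r=\zeta_r+\kappa i_rS(x_r)$ for $r<t$. The posterior of $\theta$ is proportional to

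$$\prod_{r\le t}\big(1+\delta(1-i_{r-1})S(x_r)\big)\prod_{r<t}e^{-2\lambda|Y_r-\kappa i_rS(x_r)|}.$$

Let $M_t$ count the earlier states within distance $h$ of $x_t$, in the maximum norm on the torus. Fix $u$ with $\psi_u(x_t)\ne0$, and condition also on all signs other than $\theta_u$. Write the log-odds of $\theta_u$ as $\Lambda+\Lambda'$, where $\Lambda$ comes from the factor with $r=t$.

Only earlier states in the support of $\psi_u$ contribute to $\Lambda'$. Each contributes at most $4\delta+4\lambda\kappa\le8\delta$ in absolute value, so $|\Lambda'|\le8\delta M_t$. Also,

$$\tanh(\Lambda/2)=\frac{(1-i_{t-1})\,\delta\,\psi_u(x_t)}{1+\delta\sum_{u'\ne u}\theta_{u'}\psi_{u'}(x_t)}.$$

The conditional mean of $\theta_u$ is $\tanh((\Lambda+\Lambda')/2)$, and $\tanh$ is $1$-Lipschitz. The conditional mean of $\theta_u\psi_u(x_t)$ is therefore at least

$$\frac\delta2(1-i_{t-1})\psi_u(x_t)^2-4\delta M_t.$$

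Average over the other signs and sum over the at most $2^d$ relevant indices $u$. This shows that the conditional mean of $S(x_t)$ is at least $\frac\delta2(1-i_{t-1})-2^{d+2}\delta M_t$.

Given the past and the instance, $x_t$ has density at most $2$, so $\mathbf EM_t\le2(2h)^dT$. Multiplying by $i_t$ and summing over $t$ proves (11).

**Step 2: few switches reveal little about $\chi$.** We show that

$$\mathbf EU\le2n_0\quad\Longrightarrow\quad\mathbf E\sum_t\mathbf 1\{i_t\ne\chi\}\ge T/4. \tag{12}$$

Draw $x_1$ in advance, together with a potential next state for each round and each controller. Reveal these states, $\theta$ and $\zeta$. They are jointly independent of $(\chi,Z)$. The only remaining information in round $t$ is $O_t=Z_t+\varepsilon\mathbf 1\{i_t\ne\chi\}$.

Given $\chi$ and the past, $O_t$ is Gaussian with variance $v$. If $\rho(t)>0$, its mean is

$$O_{\rho(t)}+\varepsilon\big(\mathbf 1\{i_t\ne\chi\}-\mathbf 1\{i_{\rho(t)}\ne\chi\}\big).$$

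The means for the two values of $\chi$ agree if $i_t=i_{\rho(t)}$ and differ by $2\varepsilon$ otherwise. In the $w$ rounds with $\rho(t)=0$, they differ by $\varepsilon$.

The intervals $(\rho(t),t]$ of any one length are disjoint, and there are at most $w$ lengths. Hence each switch lies in at most $w$ of these intervals. There are at most $2U+1$ switches. By the chain rule, the two joint laws of the revealed variables and the observations satisfy

$$D_{KL}(\mathbf P_\chi\|\mathbf P_{1-\chi})\le\frac{2\varepsilon^2}v\,w\,(2+2\mathbf E_\chi U)\le144\,\varepsilon^2\lambda^3(1+\mathbf E_\chi U).$$

If $\mathbf EU\le2n_0$, then $\mathbf E_\chi U\le2n_0$ for some value of $\chi$. For that value the divergence is at most $432/900<1/2$. Pinsker's inequality gives $\mathrm{TV}(\mathbf P_0,\mathbf P_1)\le1/2$. Thus $i_t\ne\chi$ with probability at least $1/4$ in every round, which proves (12).

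**Step 3: conclusion.** If $\mathbf EU>2n_0$, then (11) gives $\bar R\ge\kappa\delta n_0/2$. Otherwise, (11) and (12) give $\bar R\ge\varepsilon T/4-\kappa\delta n_0/2$. Since $\alpha+\beta=ds$, our parameters satisfy, up to constant factors,

$$\kappa\delta n_0\asymp\lambda^{-2}\,T^{\frac2{3+2s}},\qquad\varepsilon T\asymp\lambda^{-3/2}\,T^{\frac2{3+2s}}.$$

For large $T$, both cases give $\bar R\ge T^{2/(3+2s)}/(C\lambda^2)$. Averaging over internal randomness extends this to every learner.

Each round contributes at most $2$ to the expression defining $\bar R$. The event on which some $|Z_t|$ or $|\zeta_t|$ exceeds one therefore contributes at most $6$. Some fixed admissible realization of $(\theta,\chi,Z,\zeta)$ consequently has $\mathrm{Reg}_T\ge(\bar R-6)/7$, which proves the theorem. □
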